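# DECIDING HOW TO BE RISK-SENSITIVE: THE COMPLEXITY OF IMPLEMENTING A POLICY WITH A RISK MAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk map assigns one-step risk functionals to the states or stages of a decision process. It implements a policy if that policy is greedy for the resulting nested valuation. We ask how hard it is to tell whether such a map exists. For mixtures of five conditional value at risk (CVaR) bases, we settle this at every fixed horizon and number of actions. With two stages and two actions, the problem is polynomial for time-only maps, NP-complete for state-time maps, and complete for the existential theory of the reals ($\exists\mathbb R$) for state-only maps. The last phenomenon does not depend on CVaR. Every family of law-invariant coherent functionals that offers any choice gives an NP-hard problem, and every such family that is connected gives an $\exists\mathbb R$-hard one. Hardness also survives approximation. Even when some map implements the optimal policy with a constant margin, it is NP-hard to find a map that acts correctly at one percent of the initial states.

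## 1 INTRODUCTION AND POSITIONING

Given a policy, can we tell whether some assignment of risk attitudes would make an agent follow it? Anonymous (2026) shows that the existence of an assignment depends on how attitudes are shared. In a three-state, two-stage model, a stationary state-dependent map implements the policy that is optimal for an outer objective, while no time-dependent, state-independent map does. Beyond that example, the paper relies on a sufficient certificate and on finite banks of candidate maps. Its certificate study leaves 99 of 200 instances unresolved.

One might expect a complete, efficient test to replace these searches. At a single stage, implementation is a linear program in the mixture weights. With a second stage, however, one state's attitude determines the outcomes that other states evaluate. We show that this single layer of interaction expresses arbitrary systems of polynomial inequalities.

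The paper makes four contributions:

- **A classification by sharing class.** We determine the complexity of implementation for global, time-only, state-time and state-only maps, at every fixed horizon and number of actions.
- **Universality for every continuous choice of coherent risk.** Implementing maps can trace out the solution set of any polynomial system. They may need irrational weights, and their best margin may be doubly exponentially small.
- **A limit on selection.** Unless P = NP, no efficient procedure finds even a slightly useful map, although the model is known and a perfect map with constant margin is promised.
- **An exact test for the original family.** A closed formula decides implementation on the whole parameter grid of the certificate study.

### 1.1 Positioning in the literature

**Nested risk and implementation.** Coherent and spectral functionals are due to Artzner et al. (1999) and Acerbi (2002), and their Markov recursion to Ruszczyński (2010). We take the sharing classes, the margin, the five-base family and the outer objective from Anonymous (2026), which does not study complexity. Shapiro & Li (2026) construct conditional risk measures that make a given policy optimal, under a non-domination assumption. Their measures are tailored to the policy and are not law invariant. Our results concern law-invariant functionals.

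**Inverse problems and revealed preference.** The rewards that make a policy optimal are described by linear inequalities (Ng & Russell, 2000). For static decisions, Li (2021) reduces the recovery of a convex risk function to convex programming. Theorems 2 and 3 show that tractability of this kind ends at the second stage when preferences depend on the state. Static rationalizability is already NP-complete in a different model, where the unknown is a subjective probability (arXiv:2612.26473). All probabilities are known here.

**Algebraic hardness.** Parameter synthesis for Markov decision processes (MDPs) is $\exists\mathbb R$-complete when transition parameters can be shared among states (Junges et al., 2021). In our problem each unknown belongs to one state, and it is the shared classes that are tractable. Our arithmetic follows the tradition of Mnëv (1988) and Shor (1991). Confining variables to short intervals is a technique of Abrahamsen et al. (2018) and Miltzow & Schmiermann (2021). The new step is to realize this arithmetic through the greedy choices of an arbitrary risk family.

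## 2 IMPLEMENTATION AS A DECISION PROBLEM

### 2.1 Valuations, sharing classes and instances

An instance is a finite MDP with stages $0,\dots,H-1$, together with a deterministic Markov target policy $\pi$. Each action has an explicitly listed rational joint law of reward $R$ and successor $S'$, which may depend on the stage. The discount is any fixed rational $\gamma\in(0,1]$. Rewards are maximized.

A *risk map* assigns to each cell $(t,s)$ a functional $\rho_{t,s}$ on finitely supported laws. Set $V_H=0$ and

$$Q_t(s,a)=\rho_{t,s}\big(R+\gamma V_{t+1}(S')\mid s,a\big),\qquad V_t(s)=Q_t(s,\pi_t(s)).$$

**Definition 1** (Implementation; Anonymous, 2026)**.** *The margin at $(t,s)$ is $V_t(s)-\max_{a\ne\pi_t(s)}Q_t(s,a)$. The margin of a map is the minimum over all cells. The map implements $\pi$ if its margin is nonnegative, and strictly implements $\pi$ if its margin is positive.*

A map is *global*, *time-only*, *state-only* or *state-time* according as it depends on neither index, on $t$, on $s$, or on both. The *five-base family* consists of the functionals

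$$\rho_\lambda=\sum_{j=1}^5\lambda_jC_{\alpha_j},\qquad C_\alpha(Y)=\frac1\alpha\int_0^\alpha F_Y^{-1}(q)\,dq,\qquad(\alpha_j)=\big(\tfrac18,\tfrac14,\tfrac12,\tfrac34,1\big),$$

with $\lambda$ in the probability simplex. Its *two-band* subfamily mixes only $C_{1/2}$ and the expectation. A fair coin on $\{0,1\}$ has value $h^\top\lambda\in[0,\frac12]$, where $h=(0,0,0,\frac13,\frac12)$.

The outer objective is $\mathbb E\sum_t\gamma^t(R_t-5\cdot\mathbf 1\{R_t<0\})$. We call an instance *basic* if:

- it has two stages and two actions per state;
- the model and the target are stationary;
- all rewards lie in $[-\frac1{16},\frac1{16}]$;
- the target action is the unique outer-optimal action at every cell.

Up to the scale of rewards, these are the structural features of the original three-state example.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of Boolean combinations of polynomial inequalities. It contains NP and is believed to be larger (Schaefer et al., 2024).

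### 2.2 A complexity separation between sharing classes

**Theorem 1** (Classification)**.** *Fix a horizon $H\ge2$ and a bound $A\ge2$ on the number of actions. Deciding whether a five-base map implements the target has the following complexity.*

| Sharing class | $H=A=2$ | $H\ge3$ or $A\ge3$ |
|---|---|---|
| Global or time-only | in P | in P |
| State-time | NP-complete | $\exists\mathbb R$-complete |
| State-only | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |

*Both hardness results for $H=A=2$ hold on basic instances.*

Appendix C gives the proof, using the constructions behind Theorems 2 and 3.

**Mechanism.** At a fixed horizon, a time-only map has boundedly many parameters. With two actions, a state-time map faces one linear inequality at each initial cell, so a vertex of the simplex suffices there. The only nonlinear choices are then discrete. A state-only map uses the same weights to compare actions and to supply a continuation value to other states. This makes products of unknowns visible to the rest of the model.

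### 2.3 Universality beyond CVaR

Call a functional on laws *homogeneous monetary* if it is monotone and satisfies $\rho(a+bY)=a+b\rho(Y)$ for $a\in\mathbb R$ and $b\ge0$. All law-invariant coherent utilities and all quantiles qualify.

A family $\mathcal F$ of such functionals is *nontrivial* if two members differ on some lottery $Z$ with finitely many rational atoms and rational probabilities. In a trivial family the choice of map has no effect. After a translation, we may assume that the atoms of $Z$ are positive. Write

$$\mathcal X=\{\rho(Z):\rho\in\mathcal F\}\subset(0,\infty).$$

If $\mathcal F$ is nontrivial and connected under pointwise convergence, then $\mathcal X$ is an interval with nonempty interior. Examples are all nontrivial convex families, CVaR with a variable level, and expectiles.

**Theorem 2** (Hardness and universality for arbitrary families)**.** *Fix a nontrivial family $\mathcal F$ of homogeneous monetary functionals. Consider state-only maps with values in $\mathcal F$ on basic instances.*

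1. *Deciding implementability is NP-hard.*
2. *Suppose $\mathcal X$ has nonempty interior. For any rational polynomials $p_1,\dots,p_m$ in $n$ variables, there is an instance with states $s_1,\dots,s_n$ such that*
$$\big\{(\rho_{s_1}(Z),\dots,\rho_{s_n}(Z)):\rho\text{ implements }\pi\big\}=\{x\in\mathcal X^n:p_j(x)\ge0\text{ for all }j\}.$$
*Strictly implementing maps give points with all $p_j(x)>0$, and they give every such point in the interior of $\mathcal X^n$. For bounded degree, the construction takes polynomial time.*
3. *If $\mathcal X$ has nonempty interior, implementability and strict implementability are both $\exists\mathbb R$-hard.*

Appendix A gives the proof.

**Mechanism.** The construction uses only the identity $\rho(a+bZ)=a+b\rho(Z)$ and monotonicity. Auxiliary states supply continuation values that form a copy of $Z$ with a variable scale. Evaluating this copy multiplies that scale by the evaluator's own parameter. Addition then comes from the familiar identity $a+b=a(1+b/a)$.

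**Corollary 1** (Weights and margins)**.** *The following hold for five-base state-only maps on basic instances.*

1. *For every real algebraic $\xi\in[0,\frac12]$, some implementable instance forces $h^\top\lambda_s=\xi$ at a designated state $s$.*
2. *For every $n$, some instance with $O(n)$ states is strictly implementable, but no map has margin above $2^{1-2^{n-1}}$.*

Thus a bank containing every map with rational weights can still miss all implementing maps.

## 3 SELECTING USEFUL RISK PREFERENCES

Exact implementation may ask too much. A practical procedure could assume a comfortable margin, tolerate mistakes at many states, and search a richer family. The next theorem allows all three relaxations together.

Call $\rho$ *risk-averse* if $\rho(c)=c$ for constants, $\rho(Y+c)>\rho(Y)$ for $c>0$, and $\rho$ respects second-order stochastic dominance:

$$\mathbb E(\eta-Y')_+\le\mathbb E(\eta-Y)_+\ \text{ for all }\eta\quad\Longrightarrow\quad\rho(Y')\ge\rho(Y).\tag{1}$$

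This class includes all coherent spectral utilities, entropic risk, and the certainty equivalents of strictly increasing concave utility functions.

**Theorem 3** (Hardness of approximate selection)**.** *Fix $\varepsilon\in(0,1)$. Consider basic instances with $n$ designated initial states, at each of which the wrong initial action loses at least $\frac12$ in outer value. It is NP-hard to distinguish the following cases.*

1. Perfect implementation: *a two-band state-only map implements the target with margin at least $m_0$.*
2. Almost total failure: *every policy implemented by any state-time map of risk-averse functionals takes the target action at no more than $r$ of the $n$ initial cells.*

*This holds with $r=\varepsilon n$ and a constant $m_0=m_0(\varepsilon)>0$. It also holds with $r=n^\varepsilon$ and $m_0=\gamma/(5120n^2)$.*

Appendix B gives the proof.

**Mechanism.** The target action carries a small premium and several mean-preserving spreads, in the sense of Rothschild & Stiglitz (1970). CVaR charges nothing for a spread that stays on one side of its threshold. Each vertex of a graph receives a continuation value, which serves as its color. A vertex's own color locates the threshold, and its neighbors' colors locate the spreads. Under a proper coloring, $C_{1/2}$ accepts the premium. If a neighbor's color is too close, the target becomes stochastically dominated and every risk-averse functional rejects it.

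**Consequence for selection.** The greedy policy of a rational five-base map is computable in polynomial time. An algorithm that found such a map with more than $r$ correct initial decisions in the first case would therefore distinguish the two cases. Unless P = NP, no polynomial-time method of generating and searching a bank has this guarantee. By comparison, a coin flip is correct at half of the initial states on average, and ordinary backward induction on the outer objective is correct at all of them.

## 4 WHAT HAPPENS IN THE ORIGINAL THREE-STATE FAMILY?

The tractable side of Theorem 1 has a closed form for the family in Appendix H.1 of Anonymous (2026). That family has two stages and the following decisions.

- At the root, Safe pays $c$ and stays with probability $p$. Risky pays $-e$ and reaches state $X$ with probability $q$.
- All remaining mass enters an absorbing state, where the target pays $0$ and the alternative pays $-1$.
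- At $X$, Growth pays a fair coin on $\{0,b\}$ and Flat pays $a$. Both stay at $X$.

The target plays Safe and Growth. Every point of that paper's grid satisfies $a\ge c>0$, $b,e>0$ and $p\le q\le\frac78$, and we assume these inequalities. Put $k=a/b$, $r_j(q)=(q+\alpha_j-1)_+/\alpha_j$, $\omega_j=a\,r_j(q)-c\,r_j(p)$, and

$$\omega^*=\begin{cases}\min\{2k\omega_5,\ 3k\omega_4\},&k\le\frac13,\\ \min\{2k\omega_5,\ (3-6k)\omega_4+(6k-2)\omega_5\},&k>\frac13.\end{cases}$$

**Proposition 1** (Exact test)**.** *A five-base state-only map implements the target if and only if $k\le\frac12$. A time-only map does so if and only if a global map does, and this happens exactly when $k\le\frac12$ and $\gamma\omega^*\le c+e$.*

Appendix D gives the proof. The test decides implementability for every grid point, including the unresolved draws. Those draws are not individually listed in the paper, so we do not report new counts.

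## 5 DISCUSSION AND CONCLUSION

State dependence enlarges the set of implementable policies, and it also makes that set hard to recognize. Two stages suffice for this, and changing the coherent family does not help unless all choice is removed. Approximate selection is hard even when the outer planning problem is elementary.

These are worst-case results. They do not conflict with the success of finite banks on small or structured models. We have not classified global maps when the horizon is part of the input. Nor have we determined the exact complexity for non-homogeneous families, such as entropic risk with a variable temperature.

## REPRODUCIBILITY STATEMENT

No claim rests on a numerical experiment. The imported complexity results are stated where they are used, in Appendices A.4, B.4 and C.1.

## A FORMAL PROOF OF UNIVERSALITY

### A.1 Product systems and their MDPs

A *term* is an expression $\mu y+\nu$, where $y$ is a variable and $\mu,\nu\ge0$ are rationals, not both zero. A constant term is attached to an arbitrary variable. A *product system* is a finite list of inequalities $UW\ge T$ or $UW\le T$, where $U,W,T$ are terms. Its variables range over $\mathcal X$, so all terms are positive.

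We turn a product system into a stationary two-stage MDP with these states:

- a state $S_y$ for each variable $y$;
- a *product state* $P$ and a *guard* for each inequality;
- the *readers* $T^-,T^+$ and *sinks* $D(d)$ that occur as successors in Table 1.

Both readers of a constant term $\nu$ are defined to be $D(\nu)$. Every action draws a value $z$ of $Z$, which determines its reward and successor. For a state-only map, write $x_s=\rho_s(Z)$, and identify the value of the variable $y$ with $x_{S_y}$.

**Table 1.** Entries give the reward and then the successor. In the reader rows, $T=\mu y+\nu$ with $\mu>0$. In the last four rows, $y$ is the variable of $U$, and $U(z)$ means $U$ evaluated at $y=z$. The symbol $x$ is the value $x_s$ of the row's own state.

| State | Target | Alternative | Stage-0 margin |
|---|---|---|---|
| $D(d)$ | $d/\gamma$; $D(d)$ | $-1$; $D(d)$ | positive |
| $S_y$ | $\sigma z+L$; $D(0)$ | $-1$; $D(0)$ | positive |
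| $T^-$ | $(\mu z+\nu)/\gamma$; $S_y$ | $(\mu/\gamma+\gamma\sigma)z-N$; $D(\gamma L+\nu/\gamma+N)$ | $\gamma\sigma(y-x)$ |
| $T^+$ | $(\mu z+\nu)/\gamma$; $D(\gamma L-\nu/\gamma-N)$ | $(\mu/\gamma-\gamma\sigma)z-N$; $S_y$ | $\gamma\sigma(x-y)$ |
| $P$ for $UW\ge T$ | $z+1$; $(U(z)W)^-$ | $z-N$; $(T+N+1)^+$ | $U(x)W-T$ |
| its guard | $0$; $(\gamma y)^-$ | $-\gamma$; $P$ | $\gamma(y-x_P)$ |
| $P$ for $UW\le T$ | $z+1$; $T^-$ | $z-N$; $(U(z)W+N+1)^+$ | $T-U(x)W$ |
| its guard | $0$; $P$ | $-\gamma$; $(\gamma y+2\gamma)^+$ | $\gamma(x_P-y)$ |

The slopes $\mu$ of the readers do not depend on $\sigma$, $N$ or $L$. We choose these three constants in order.

1. Let $\sigma$ be the smallest positive slope. Then $\mu/\gamma-\gamma\sigma\ge0$ in every reader row.
2. Take an integer $N$ so large that every alternative reward is negative.
3. Take a positive integer $L$ so large that every sink has $d\ge0$.

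All target rewards are now nonnegative. The construction takes polynomial time.

The identity $\rho_s(a+bZ)=a+bx_s$ for $b\ge0$ gives

$$\gamma V_1(D(d))=d,\quad V_1(S_y)=\sigma y+L,\quad\gamma V_1(T^\pm)=\mu x_{T^\pm}+\nu,\quad V_1(P)=x_P+1.$$

Substitution yields the first four margins of Table 1 for every map. It yields the last four when all readers are *exact*, meaning that $\gamma V_1(T^\pm)=T$. For example, the two scores in the fifth row are then $\rho_P(Z+1+U(Z)W)=x+1+U(x)W$ and $x+1+T$.

Finally, multiply all rewards by a positive rational so that they lie in $[-\frac1{16},\frac1{16}]$. By homogeneity this preserves the sign of every margin, so we continue to compute in the original units. The optimal last-stage outer values now lie in $[0,\frac1{16}]$. At every cell the target has nonnegative outer value, while the alternative has outer value at most $-5+\frac1{16}$. Hence the instance is basic.

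### A.2 Implementing maps are solutions

**Lemma 1** (Realization)**.** *An assignment in $\mathcal X$ solves the product system if and only if it comes from an implementing map. A strictly implementing map gives a strict solution. Every strict solution in the interior of $\mathcal X$ comes from a strictly implementing map.*

*Proof.* All last-stage margins are positive, because target rewards are nonnegative and alternative rewards are negative.

Suppose a map implements the target. The reader margins give

$$\gamma V_1(T^-)\le T\le\gamma V_1(T^+).$$

In the last four rows, readers $T^-$ occur only after the target, and readers $T^+$ occur only after the alternative. By monotonicity, the true margins in those rows are at most the displayed expressions. For an inequality $UW\ge T$, the guard therefore gives $x_P\le y$. Hence

$$UW-T\ \ge\ U(x_P)W-T\ \ge\ \text{the margin at }(0,P).$$

For $UW\le T$, the guard gives $x_P\ge y$, and $T-UW$ is bounded below in the same way. Thus an implementing map gives a solution, and a strictly implementing map gives a strict solution.

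Conversely, take a solution. Give $S_y$ a functional whose value on $Z$ is $y$. Give the same functional to the readers of terms in $y$, and to each product state whose factor $U$ has variable $y$. Choose the remaining functionals arbitrarily. All readers are exact, and every margin in Table 1 is nonnegative.

Now suppose that the solution is strict and interior. Move each $x_P$ slightly in the direction that makes its guard's margin positive. The margin at $P$ stays positive. Then move each reader's value $x$ in the direction that makes its own margin positive. Monotonicity and translation equivariance make every functional 1-Lipschitz in the supremum norm. Sufficiently small moves therefore keep all product and guard margins positive. □

### A.3 From polynomials to product systems

**Lemma 2** (Arithmetic in a short interval)**.** *Suppose $\mathcal X$ has nonempty interior. Given $p_1,\dots,p_m$, there is a product system in $x_1,\dots,x_n$ and auxiliary variables with the following properties.*

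1. *A point $x\in\mathcal X^n$ extends to a solution if and only if all $p_j(x)\ge0$.*
2. *It extends to a strict solution if and only if all $p_j(x)>0$.*

*The auxiliary values can be taken in the interior of $\mathcal X$. For bounded degree, the construction takes polynomial time.*

*Proof.* Rescale $Z$ by a positive rational, and the variables accordingly, so that $(1/\theta,\theta)\subset\mathcal X$ for some rational $\theta>1$. Let $d$ bound the degrees, and let $\bar z$ be the largest atom of $Z$. Choose an integer $C$ with $(1+\bar z/C)^d<\theta$.

Put $t_i=x_i+C$. Write each $p_j$ as $q^+-q^-$, where $q^\pm$ are nonzero polynomials in $t$ with nonnegative coefficients. Compute each of $q^\pm$ by its own formula, as a sum of monomials. The inputs are the $t_i$ and positive constants, and the gates are binary sums and products. Every node $g$ computes a nonzero polynomial in $t$ of degree at most $d$ with nonnegative coefficients. Viewed as a function of $x\in\mathcal X^n$, it satisfies

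$$1\le g(x)/g(0)\le(1+\bar z/C)^d<\theta.\tag{2}$$

We represent each node $g$ by a term $G_g$. An input is already a term. For a gate, put $G_g=g(0)y_g$ with a new variable $y_g$. For a sum gate $g=a+b$, also put $E_g=(b(0)/a(0))\,y'_g$ with another new variable $y'_g$. In the formula for $q^+$, impose

$$G_aG_b\ge G_g\quad\text{if }g=ab,$$
$$G_aE_g\le G_b\ \text{ and }\ G_a(1+E_g)\ge G_g\quad\text{if }g=a+b.$$

In the formula for $q^-$, impose the reverse inequalities. Finally, impose $G_{q^+}\cdot1\ge G_{q^-}$.

All terms are positive. By induction, any solution has $G_g\le g(x)$ in the first formula and $G_g\ge g(x)$ in the second. The final inequality then gives $p_j(x)\ge0$, and it gives $p_j(x)>0$ if it is strict.

Conversely, suppose $p_j(x)\ge0$. Take $G_g=g(x)$ and $E_g=b(x)/a(x)$. All gate inequalities hold with equality, and the final inequality holds. By (2), each $y_g$ and $y'_g$ lies in $(1/\theta,\theta)$.

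If $p_j(x)>0$, perturb these values from the inputs upward. In the first formula, take $G_g$ slightly below $G_aG_b$ at a product gate. At a sum gate, take $E_g$ slightly below $G_b/G_a$, and then take $G_g$ slightly below $G_a(1+E_g)$. Reverse these directions in the second formula. All gate inequalities become strict. By continuity, small enough perturbations keep the variables in $(1/\theta,\theta)$ and keep the final inequality strict. □

### A.4 Conclusion of the universality proof

We use two known $\exists\mathbb R$-complete problems.

- **ETR-INV** asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution in $[\frac12,2]^n$ (Abrahamsen et al., 2018).
- **Simple order-type realizability** asks for points in the plane such that each triple has a prescribed nonzero orientation (Mnëv, 1988; Shor, 1991).

*Proof of Theorem 2.* Part 2 follows from Lemmas 1 and 2.

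For part 3, map $[\frac12,2]$ affinely onto a rational interval inside $\mathcal X$. An ETR-INV instance, together with its range restrictions, becomes a system of weak inequalities of degree at most two. Part 2 then proves hardness of implementability. Prescribed orientations are strict quadratic inequalities. They are invariant under translation and positive scaling, so any realization can be moved to have all coordinates in the interior of $\mathcal X$. Part 2 then proves hardness of strict implementability.

For part 1, we reduce from 3-SAT. Let $a=\inf\mathcal X$ and $b=\sup\mathcal X$, so that $0<a<b$. Fix a rational $\kappa\in(a^2/b,a)$. On $\{a,b\}^3$, the function $y_1y_2-\kappa y_3$ is negative at $(a,a,b)$ and positive at the other seven points. Choose $\tau\in(0,(b-a)/2)$ so that these signs persist when each coordinate moves by at most $\tau$.

The inequalities $yy'\le ab$ and $(y+1)(y'+1)\ge(a+1)(b+1)$ imply $y+y'\ge a+b$, and hence $(y-y')^2\ge(b-a)^2$. Their only solutions in $[a,b]^2$ are therefore $(a,b)$ and $(b,a)$. By compactness, there are positive rationals $c_1>ab$ and $c_2<(a+1)(b+1)$ such that every solution in $[a,b]^2$ of

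$$yy'\le c_1,\qquad(y+1)(y'+1)\ge c_2\tag{3}$$

is within $\tau$ of one of these two points. Both kinds of solution occur in $\mathcal X^2$, by the definition of $a$ and $b$. All these constants depend only on $\mathcal F$ and $Z$.

Use a variable $y_\ell$ for each literal $\ell$, and impose (3) on complementary pairs. Interpret values near $b$ as true. The clause $\ell_1\vee\ell_2\vee\ell_3$ is then equivalent to $y_{\ell_1}y_{\ell_2}\ge\kappa y_{\neg\ell_3}$. These inequalities form a product system, so Lemma 1 completes the reduction. □

### A.5 Algebraic weights and small margins

*Proof of Corollary 1.* Let $Z$ be a fair coin on $\{\frac12,\frac52\}$. Then $\rho_\lambda(Z)=\frac12+2h^\top\lambda$ and $\mathcal X=[\frac12,\frac32]$. For part 1, apply Theorem 2 to the minimal polynomial equation of $\frac12+2\xi$ and a rational interval isolating that root.

For part 2, write $e_i=x_i-1$, and use the polynomials $e_i$ for $i\le n$ and $e_i^2-e_{i+1}$ for $i<n$. The instance has $O(n)$ states. It is strictly implementable, since all these polynomials can be made positive at an interior point. Because $e_1\le\frac12$, every implementing map satisfies $0\le e_n\le2^{-2^{n-1}}$.

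Suppose a map has margin $m>0$ in the scaled instance. The reward bounds give $m\le\frac18$. Replace $\rho_{s_n}$ by $(1-m)\rho_{s_n}+m\mathbb E$. Last-stage scores change by at most $m/8$. Initial outcomes lie in $[-\frac18,\frac18]$, so initial scores change by at most $m/8+m/4$. Every margin therefore changes by less than $m$, and the new map still implements the target. Its last coordinate is $(1-m)e_n+m/2\ge m/2$. Hence $m/2\le2^{-2^{n-1}}$. □

## B FORMAL PROOF OF HARDNESS OF SELECTION

### B.1 MDP family and outer optimality

Let $G$ be a graph with $n$ vertices and degrees at most $d$, where $d\ge1$. Let $K\ge1$ be an integer, and set $\delta=1/(160d)$. The states are the sinks $D(0)$ and $D(1)$ of Table 1, and states $R_v$ and $X_v$ for each vertex $v$. The initial states are the $R_v$.

At $X_v$, the target pays a fair coin on $\{0,2K/\gamma\}$ and the alternative pays $-1$. Both lead to $D(0)$. The laws at $R_v$ are as follows.

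| Probability | Target | Alternative |
|---|---|---|
| $1/10$ | $\delta-2K$; $X_v$ | $-K$; $X_v$ |
| $1/10$ | $\delta$; $X_v$ | $-K$; $X_v$ |
| $1/10$ | $\delta$; $X_v$ | $K$; $X_v$ |
| $1/10$ | $\delta$; $D(0)$ | $-1$; $D(1)$ |
| $1/(20d)$ for each neighbor $u$ and each sign | $\delta\pm1$; $X_u$ | $0$; $X_u$ |
| the remainder, at least $1/2$ | $\delta$; $X_v$ | $0$; $X_v$ |

The final instance multiplies all rewards by $\gamma/(32K)$, which places them in $[-\frac1{16},\frac1{16}]$.

At $R_v$, the probability of a negative reward is at most $3/20$ under the target, and equals $3/10$ under the alternative. At every other state, the two actions have the same successor, and the target is strictly better for the outer objective. Optimal outer continuation values at these states lie in $[0,\frac1{16}]$. At either stage, the target's outer advantage at $R_v$ is thus at least

$$5\cdot\tfrac3{20}-\tfrac18-\tfrac1{16}>\tfrac12.$$

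Hence the instance is basic and has the stated loss.

The class of risk-averse functionals is closed under $\rho(\cdot)\mapsto\rho(c\,\cdot)/c$ for $c>0$. We may therefore analyze inner values in the unscaled units.

### B.2 A shortfall identity

Every risk-averse functional satisfies $\min Y\le\rho(Y)\le\mathbb EY$, by (1). It therefore strictly prefers the target at $X_v$ and at the sinks. Consequently, under any implemented policy,

$$x_v:=\gamma V_1(X_v)\in[0,K].$$

At the cell $(0,R_v)$, write $Y+\delta$ and $Y'$ for reward plus discounted continuation under the target and the alternative.

**Lemma 3** (Shortfall difference)**.** *We have $Y'\ge x_v-K$. For every $\eta\ge x_v-K$,*

$$\Delta(\eta):=\mathbb E(\eta-Y)_+-\mathbb E(\eta-Y')_+=\frac{\min\{|\eta-x_v|,K\}}{10}+\frac1{20d}\sum_{u\sim v}\big(1-|\eta-x_u|\big)_+.$$

*Proof.* The first claim follows from the table, because $x_v-K\le0\le x_u$. Put $t=\eta-x_v\ge-K$. The first three rows contribute one tenth of

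$$(t+2K)_++2t_+-2(t+K)_+-(t-K)_+=\min\{|t|,K\}.$$

For a neighbor $u$, put $t'=\eta-x_u$. Its two outcomes contribute $1/(20d)$ times

$$(t'+1)_++(t'-1)_+-2t'_+=(1-|t'|)_+.$$

In the fourth and sixth rows, $Y=Y'$. □

### B.3 Colorings and correct decisions

**Lemma 4** (A coloring gives a witness)**.** *If $G$ is $K$-colorable, a two-band state-only map has margin at least $\delta$ before scaling.*

*Proof.* Two-band functionals at $X_v$ attain every value $x_v\in[0,K]$. Let $x_v\in\{1,\dots,K\}$ be the color of $v$, and use $C_{1/2}$ at all other states. The margins at $X_v$ and at the sinks are at least $1$.

If a random variable $W$ has an atom of mass at least $\frac12$ at $\eta$, then $\eta$ is a median and

$$C_{1/2}(W)=\eta-2\,\mathbb E(\eta-W)_+.\tag{4}$$

Both $Y$ and $Y'$ have such an atom at $x_v$. Adjacent colors differ by at least $1$, so $\Delta(x_v)=0$. Hence $C_{1/2}(Y)=C_{1/2}(Y')$, and the margin at $(0,R_v)$ is $\delta$.

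At $(1,R_v)$, apply (4) with $\eta=0$ to the target reward minus $\delta$ and to the alternative reward. Their expected shortfalls below zero are $K/5+\deg(v)/(20d)$ and $K/5+1/10$. The first is smaller, so this margin is also at least $\delta$. □

**Lemma 5** (Uniform obstruction for risk-averse maps)**.** *Let $\operatorname{ind}(G)$ be the largest size of an independent set. Any policy implemented by a risk-averse state-time map takes the target action at no more than $2K\operatorname{ind}(G)$ of the cells $(0,R_v)$.*

*Proof.* Suppose $v$ has a neighbor $u$ with $|x_u-x_v|\le\frac12$, and let $\eta\ge x_v-K$. If $|\eta-x_v|\ge\frac14$, Lemma 3 gives $\Delta(\eta)\ge\frac1{40}$. Otherwise $|\eta-x_u|\le\frac34$, and Lemma 3 gives $\Delta(\eta)\ge\frac1{80d}$. In both cases $\Delta(\eta)\ge2\delta$, so

$$\mathbb E(\eta-Y-2\delta)_+\ \ge\ \mathbb E(\eta-Y)_+-2\delta\ \ge\ \mathbb E(\eta-Y')_+.$$

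For $\eta<x_v-K$, the last expectation is zero, so the first is again at least the last. By (1), every risk-averse functional satisfies

$$\rho(Y')\ge\rho(Y+2\delta)>\rho(Y+\delta).$$

The target is therefore rejected at $(0,R_v)$.

Cover $[0,K]$ by $2K$ intervals of length $\frac12$. Among the vertices whose value $x_v$ lies in a given interval, those at which the target is chosen form an independent set. □

### B.4 Conclusion of the selection proof

We use two known gap theorems.

- For every sufficiently large constant $K$, it is NP-hard to distinguish $K$-colorable graphs from graphs with $\operatorname{ind}(G)\le nK^{-(\log K)/25}$. This holds with degrees bounded by a function of $K$ (Khot, 2001).
- For every $\beta>0$, it is NP-hard to distinguish graphs with chromatic number at most $n^\beta$ from graphs with $\operatorname{ind}(G)\le n^\beta$. This is the gap of Feige & Kilian (1998), derandomized by Zuckerman (2007).

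*Proof of Theorem 3.* After scaling, Lemma 4 gives margin at least $\gamma/(5120Kd)$. For the first claim, use Khot's theorem with $K$ so large that $2K^{1-(\log K)/25}\le\varepsilon$. Both $K$ and $d$ are then constants, and Lemma 5 bounds the number of correct initial decisions by $\varepsilon n$. For the second claim, take $\beta=\varepsilon/3$, $K=\lceil n^\beta\rceil$ and $d=n$. Lemma 5 gives the bound $2Kn^\beta$, which is at most $n^\varepsilon$ for large $n$. □

## C FORMAL PROOF OF THE CLASSIFICATION

### C.1 Upper bounds

**Lemma 6** (Membership)**.** *Five-base implementability is in $\exists\mathbb R$ for all four sharing classes. It is in P for global and time-only maps at fixed $H$. It is in NP for state-time maps when $H=A=2$.*

*Proof.* For a finite law, $C_\alpha(Y)$ is the maximum of $\eta-\mathbb E(\eta-Y)_+/\alpha$ over the atoms $\eta$ of $Y$ (Rockafellar & Uryasev, 2002). Introduce a variable for each weight, score, maximum and positive part. Their defining relations and the margin inequalities form an existential formula of polynomial size.

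For the shared classes we use the following fact (Basu et al., 2006, Chapter 13). In fixed dimension and degree, a list of rational polynomials has polynomially many realizable sign vectors, and they can be enumerated in polynomial time.

There are at most $5H$ weights. Work backward through the stages, maintaining a partition of the weight space into regions described by sign conditions. On each region, every $V_{t+1}(s)$ is a known polynomial of degree at most $H-t-1$. Refine the region by the signs of all pairwise differences of the stage-$t$ outcomes $R+\gamma V_{t+1}(S')$. Once their order is fixed, each CVaR is a fixed rational linear combination of these outcomes. Each $Q_t(s,a)$ is then a known polynomial of degree at most $H-t$. After $H$ refinements, the number of regions and all bit lengths are still polynomial. Test the margin inequalities on each region.

Finally, consider state-time maps with $H=A=2$. Given the last-stage weights, each initial cell imposes one linear inequality on its own simplex. If that inequality is feasible, it holds at a vertex. Guess this vertex and the order of each action's outcomes, at every initial cell. The order constraints and all margin inequalities are now linear in the last-stage weights. A linear program verifies the guess. □

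### C.2 A third action or a third stage

**Lemma 7** (State-time hardness)**.** *Five-base state-time implementability is $\exists\mathbb R$-hard for $(H,A)=(2,3)$ and for $(H,A)=(3,2)$.*

*Proof.* We may take $\gamma=1$, since multiplying stage-$t$ rewards by $\gamma^{-t}$ transfers the construction to any discount. Unspecified rewards are zero, and unspecified transitions enter a state of value zero. Cells not mentioned below have identical actions. We first use two stages and three actions.

*Registers.* A register is a last-stage cell where all actions pay a fair coin on $\{a,2b-a\}$, with $a\le b$. Its value ranges over exactly $[a,b]$.

*Linear tests.* Let $v_i$ be register values, and let $(a_i)$ be a rational probability vector. Every five-base score lies between $C_{1/8}$ and the expectation, and both are available.

- To impose $\sum_ia_iv_i\ge c$, let the target move to register $i$ with probability $a_i$, and let the alternative pay $c$. The largest possible target score is $\sum_ia_iv_i$.
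- To impose $\sum_ia_iv_i\le c$, let the target pay $c$. Let the alternative move to register $i$ with probability $a_i/8$, and otherwise pay more than any register value. The smallest possible alternative score is $\sum_ia_iv_i$.

The equation $(v+\bar v)/2=0$ creates a negated copy of a register. We can therefore impose any rational affine relation, and store any affine function of registers in a new register.

*Product tests.* Take registers $Y\in[0,\frac12]$, $T$ and $T+W+1$, where $W\ge0$. At a new initial cell, the target pays a fair coin on $\{0,1\}$, so its score is some $g\in[0,\frac12]$. The first alternative moves to $Y$. The second moves to $T$ or $T+W+1$ with equal probabilities, so its score is $T+g(W+1)$. The target is greedy exactly when

$$g\ge Y\qquad\text{and}\qquad T+gW\le0.$$

Some $g$ satisfies both conditions if and only if $T+YW\le0$.

For $x,y\in[\frac12,2]$, the choice $(Y,W,T)=(x/4,\,4y,\,-1)$ imposes $xy\le1$. The choice $(Y,W,T)=((2-x)/4,\,4y,\,1-2y)$ imposes $xy\ge1$. Different tests use independent functionals, so this encodes ETR-INV.

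For three stages and two actions, shift the construction one stage later, and delete the first alternative from each product test. For each such test, add an initial cell. Its target moves to the test, whose value is $g$. Its alternative reaches register $Y$ through one intermediate state. This cell restores the condition $g\ge Y$. □

### C.3 Conclusion of the classification proof

*Proof of Theorem 1.* Lemma 6 gives all the upper bounds. Theorem 2 gives $\exists\mathbb R$-hardness for state-only maps on basic instances. Five-base functionals are risk-averse, so Theorem 3 gives NP-hardness for state-time maps on basic instances. Lemma 7 gives the remaining state-time bounds. Appending stages with zero rewards extends each lower bound to larger horizons. □

## D PROOF OF THE EXACT TEST

*Proof of Proposition 1.* The comparisons at the absorbing state and the last-stage comparison at the root always favor the target. Growth is greedy under weights $\lambda$ exactly when $h^\top\lambda\ge k$. Thus $k\le\frac12$ is necessary in every sharing class, and implementation forces $V_1(X)\ge a$.

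A Bernoulli variable with success probability $q$ has value $r(q)^\top\lambda$. Hence Safe is greedy at the initial root cell, under weights $\lambda$, exactly when

$$\gamma\big(V_1(X)\,r(q)-c\,r(p)\big)^\top\lambda\le c+e.\tag{5}$$

Suppose $k\le\frac12$. Use the expectation at $X$ and $C_{1/8}$ at the root. Since $r_1(q)=r_1(p)=0$, inequality (5) holds. This proves the state-only claim.

For a time-only map, the initial weights must satisfy both $h^\top\lambda\ge k$ and (5). Since $V_1(X)\ge a$, they satisfy $\gamma\,\omega^\top\lambda\le c+e$.

We now minimize $\omega^\top\lambda$ subject to $h^\top\lambda\ge k$. Our assumptions give $\omega\ge0$ and $\omega_1=0$, and we have $h_1=h_2=h_3=0$. Moving mass to the first base cannot increase the objective. Some minimizer therefore has $\lambda_2=\lambda_3=0$ and $h^\top\lambda=k$. These conditions define a segment in the coordinates $(\lambda_4,\lambda_5)$. One endpoint is $(0,2k)$. The other is $(3k,0)$ if $k\le\frac13$, and $(3-6k,6k-2)$ otherwise. The minimum is thus $\omega^*$, which proves necessity.

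Conversely, use this minimizer at every cell. It makes Growth greedy and gives $V_1(X)=a$. Inequality (5) becomes $\gamma\omega^*\le c+e$, so this global map implements the target. □
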